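# Robust Regularized MDPs with Coupled Linear Structure: An $f$-Divergence Dichotomy and a Sharp Complexity Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust regularized Markov decision process (RRMDP) charges an adversary an $f$-divergence for changing the dynamics. Existing RRMDP algorithms rely on rectangularity, and without regularization the non-rectangular problem is NP-hard. We determine when regularization can replace rectangularity. In our model, kernels are linear in latent factor distributions, an arbitrary polytope couples the factors, and each factor is charged $\lambda$ times its divergence from the nominal one. For divergences that are not flat at $1$, we prove a dichotomy. If $f$ is superlinear, as for KL and $\chi^2$, then at every fixed ratio of $\lambda$ to the horizon $H$ there is a polynomial-time approximation scheme for the optimal history-dependent policy, whatever the number of uncertain parameters. Otherwise, as for total variation and Hellinger, no such scheme exists under the randomized Exponential Time Hypothesis. For KL we also locate a sharp threshold, given by a universal constant $\kappa\in[3/(2e),1/\sqrt2]$. If $\lambda\ge\kappa H$, a Markov policy is optimal and can be computed to exponential accuracy in polynomial time. At every smaller ratio, memory can be necessary and inverse-polynomial accuracy is PSPACE-hard.

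## 1 Introduction

A policy is often deployed in an environment that differs from the one it was designed for. Distributionally robust MDPs (DRMDPs) optimize against the worst kernel in an uncertainty set (Iyengar, 2005; Nilim & El Ghaoui, 2005). RRMDPs use a divergence penalty instead (Yang et al., 2023; Zhang et al., 2024). In either model, an adversary who perturbs each state-action pair separately can produce implausible dynamics. Tang, Liu and Xu (2025) address this with the $d$-rectangular linear RRMDP, which perturbs and penalizes the latent factors of a linear MDP. They argue that penalties are computationally preferable to constraints, and they seek efficient algorithms for general $f$-divergences.

Two issues remain. *Structure:* their Bellman equation needs factors that vary independently and that determine the next state on their own. It does not cover a factor shared across time, a joint constraint on factors, or a shock applied to the current state. Their option-pricing experiment is of the last kind, since one probability of a price increase governs all price levels. *Computation:* the gain they obtain from regularization is a cheaper step within dynamic programming. Where dynamic programming fails, even unregularized policy evaluation is strongly NP-hard (Wiesemann et al., 2013). This leads to our question:

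> *For which divergences, and at what strength, does regularization make robust planning tractable without rectangularity?*

We answer it for a model that permits arbitrary linear constraints among the factors.

- **A dichotomy over divergences (Theorem 5.2).** For superlinear $f$ and fixed $\lambda/H$ and $\epsilon$, we find an $\epsilon H$-optimal policy in polynomial time. The exponent does not depend on the horizon, the state space or the number of factors. For other $f$ this is impossible under the randomized Exponential Time Hypothesis (ETH).
- **A sharp threshold for KL (Theorem 5.4).** At inverse-polynomial accuracy, the problem passes from polynomial time to PSPACE-hard at $\lambda=\kappa H$. Markov policies stop being sufficient at the same point.
- **The role of the weights (Proposition 5.6).** Our penalty gives each factor a fixed weight. With the visitation-dependent weights of Tang et al., coupling makes constant accuracy NP-hard for every $\lambda$.

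All results concern planning with a known nominal model.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\Delta(\mathcal X)$ for the distributions on a finite set $\mathcal X$. The $f$-divergence is $D_f(p\|q)=\sum_xq(x)f(p(x)/q(x))$. A tuple $\mu=(\mu_j)_j$ of distributions is identified with its product measure. We set $\mathrm{KL}(\mu\|\nu)=\sum_j\mathrm{KL}(\mu_j\|\nu_j)$ and $\|\mu-\nu\|_1=\sum_j\|\mu_j-\nu_j\|_1$. A tuple is *positive* if all its entries are. Logarithms are natural unless marked otherwise.

## 2 Related Work

**RRMDPs.** Yang et al. (2023), Zhang et al. (2024) and Panaganti et al. (2024) study $(s,a)$-rectangular penalties, and Tang et al. (2025) study $d$-rectangular ones. The closest work to the tractable side of our threshold is Kitamura et al. (2026). They note that an $\ell_2$ penalty on the kernel can make the worst case unique on a non-rectangular set, and use uniqueness to obtain subgradient dominance. Convexification by a strong penalty is thus a known idea. We identify the exact strength needed for KL, prove hardness immediately below it, and give an algorithm that does not need convexity.

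**Non-rectangular DRMDPs.** Grand-Clément et al. (2024) show that dynamic programming is essentially confined to rectangular models. Li et al. (2023) evaluate policies over convex sets, either in time exponential in the number of parameters or with an error depending on the degree of non-rectangularity. Kumar et al. (2025) treat particular $L_p$ balls. Two recent preprints study the complexity of the unregularized decision problem (arXiv:2612.22698) and a Bayes-adaptive formulation (arXiv:2612.16353). We know of no earlier approximation scheme for arbitrary polytopes of unbounded dimension.

**Techniques.** Our outer loop is a double oracle method (McMahan et al., 2003). Bounding its length by excluding a triangular pattern of payoffs follows Assos et al. (2023). We exclude the pattern by a mutual information bound. Our planner is point-based value iteration (Pineau et al., 2003). Policy evaluation in our model is a constrained mean-field problem (cf. Jain et al., 2018). Our routine for it draws on exhaustive sampling (Arora et al., 1999) and resembles particle methods (Du et al., 2024). The PSPACE reduction uses the interactive proofs of Shamir (1992) and Shen (1992). That a single concave direction can cause hardness goes back to Pardalos & Vavasis (1991).

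## 3 Problem Formulation

**The coupled linear RRMDP.** We have finite state and action spaces $\mathcal S,\mathcal A$, a horizon $H$, an initial state, and rewards $r_h(s,a)\in[0,1]$.

**Assumption 3.1.** There are known features $\phi(s,a)\in\Delta([d])$, finite alphabets $\mathcal X_{h,i}$ and known kernels $K_{h,i}$. A *model* is a tuple of factors $\mu_{h,i}\in\Delta(\mathcal X_{h,i})$, with transitions
$$P_h^\mu(s'|s,a)=\sum_{i=1}^d\phi_i(s,a)\sum_x\mu_{h,i}(x)K_{h,i}(s'|s,a,x).$$
The nominal model $\mu^0$ is positive. The feasible set $\mathcal F$ is any polytope of models containing $\mu^0$.

Taking $K_{h,i}(\cdot|s,a,x)=\delta_x$ gives the linear kernels of Tang et al. If the features are also one-hot, we get every polytope of kernels that contains the nominal kernel and respects its support. Taking $d=1$ gives linear mixture MDPs and systems driven by common shocks.

We index the pairs $(h,i)$ by $j\in[n]$ and write $\mathcal P$ for the set of all models. The input is rational and has length $L$. All tables are explicit, and $\mathcal F$ is given by inequalities or by vertices.

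**Assumption 3.2.** The function $f:(0,\infty)\to[0,\infty)$ is convex, with $f(1)=0$ and $\liminf_{t\to1}f(t)/(t-1)^2>0$. We set $f(0)=f(0+)$. Values and subgradients of $f$ are computable in time polynomial in the bit length and the precision.

We call $f$ *superlinear* if $f(t)/t\to\infty$. KL, with $f(t)=t\log t-t+1$, and $\chi^2$ are superlinear. Total variation, Hellinger and reverse KL satisfy the assumption and are not superlinear.

**Planning goal.** Policies may randomize and use the history of states and actions. Let $V^\pi(\mu)$ be the expected total reward, and define
$$J(\pi,\mu)=V^\pi(\mu)+\lambda D_f(\mu),\qquad D_f(\mu)=\sum_jD_f(\mu_j\|\mu_j^0),$$
$$V^{\pi,\lambda}=\min_{\mu\in\mathcal F}J(\pi,\mu),\qquad V^{\star,\lambda}=\sup_\pi V^{\pi,\lambda}.$$
For $d=1$ this is the penalty of Tang et al. For $d>1$ it omits their weights $\phi_i(s_h,a_h)$, for the reason given in Section 5.3.

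We focus on $\lambda=\Theta(H)$. In this regime the adversary can lower the return by a constant fraction of $H$, while the factor $e^{H/\lambda}$ in the statistical bounds of Tang et al. stays bounded.

An *approximation scheme* provides, for each fixed $\theta,\epsilon>0$, a randomized polynomial-time algorithm for instances with $\lambda\ge\theta H$. With probability at least $2/3$, it must return a policy $\hat\pi$ with $V^{\hat\pi,\lambda}\ge V^{\star,\lambda}-\epsilon H$ and a number within $\epsilon H$ of $V^{\star,\lambda}$.

**Curvature of the value.** Define
$$\kappa=\sup\frac{\mathbb E|Z|}{\sum_j\mathbb EY_j^2},\qquad Z=\sum_{j<l}Y_jY_l.\tag{1}$$
The supremum is over finite families of independent, centered, finitely supported random variables $Y_j$, not all zero.

**Proposition 3.3.**

(a) For every policy $\pi$ there is $R^\pi:\prod_j\mathcal X_j\to[0,H]$ such that $V^\pi(\mu)=\mathbb E_{X\sim\mu}R^\pi(X)$ for all $\mu$.

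(b) Let $R$ take values in $[0,b]$. Put $G(\mu)=\mathbb E_\mu R$ and $g_j(\mu)(x)=G(\mu_{-j},\delta_x)$. Then $G$ is $b$-Lipschitz in $\|\cdot\|_1$, and both functions $\kappa b\,\mathrm{KL}(\cdot\|\mu^0)\pm G$ are convex. For positive $\mu$,
$$|G(\nu)-G(\mu)-\langle g(\mu),\nu-\mu\rangle|\le\kappa b\,\mathrm{KL}(\nu\|\mu).\tag{2}$$

(c) $3/(2e)\le\kappa\le1/\sqrt2$.

## 4 Resampled Double Oracle (RDO)

We first reduce every superlinear divergence to a KL surrogate. We then give one routine for each player and combine the two.

### 4.1 Reduction to a KL Surrogate

Let $B\ge1$. Let $\Omega:\mathcal P\to[0,\infty]$ be convex and lower semicontinuous, with $\Omega(\mu^0)=0$. Define
$$c(\nu)=\Omega(\nu)+\frac HB\,\mathrm{KL}(\nu\|\mu^0),\qquad\tilde J(\pi,\nu)=V^\pi(\nu)+c(\nu),\qquad\tilde V=\sup_\pi\min_{\nu\in\mathcal P}\tilde J(\pi,\nu).$$
We use two choices of $\Omega$. The first is $0$ on $\mathcal F$ and $\infty$ elsewhere. With $B=H/\lambda$, it gives exactly the KL problem for $\lambda\le H$. The second handles general $f$.

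**Proposition 4.1.** Let $f$ be superlinear and $\lambda\ge\theta H$. Set
$$\Omega(\nu)=\min_{\mu\in\mathcal F}\{\lambda D_f(\mu)+H\|\mu-\nu\|_1\}.$$
For every $\epsilon>0$ there is $B$, depending only on $f,\theta,\epsilon$, such that every policy satisfies
$$V^{\pi,\lambda}\le\min_\nu\tilde J(\pi,\nu)\le V^{\pi,\lambda}+\epsilon H.$$

### 4.2 Finding a Worst-Case Model

A *controller* is a finite layered graph with a possibly random start node. Each node carries a state and an action, and has one successor for each next state. Dynamic programming computes its value in any model, and hence the gradient $g$ of that value. The objective $\tilde J(\pi,\cdot)$ need not be convex. We minimize it by linearizing at resampled models.

> **Algorithm 1: Resampled evaluation.** Input: controller $\pi$, accuracy $\epsilon$, confidence $\delta$.
>
> 1. Set $T=\lceil\log_2(2/\epsilon)\rceil$ and $k_t=2^t\lceil4B^2\rceil$.
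> 2. Run $\lceil4e^{20B^3+16B^2T}\log(1/\delta)\rceil$ independent trials. Each starts at $\nu^0=\mu^0$ and does the following for $t=0,\dots,T$:
>    - draw $2k_t$ samples from each $\nu_j^t$, and let $\hat\mu_j$ be their empirical distribution;
>    - set $\nu^{t+1}=\arg\min_\nu\{\langle g(\hat\mu),\nu\rangle+c(\nu)\}$.
> 3. Among $\mu^0$ and the final iterates, return the model with the smallest $\tilde J(\pi,\cdot)$.

**Proposition 4.2.** Let $\epsilon\in(0,1)$. The output $\nu$ satisfies $c(\nu)\le H$. With probability at least $1-\delta$ it minimizes $\tilde J(\pi,\cdot)$ within $\epsilon H$. The running time is $e^{O(B^3)}\epsilon^{-O(B^2)}\log(2/\delta)$ times a polynomial in $L$ and the size of $\pi$.

### 4.3 Finding a Policy

**Proposition 4.3.** Given models $\nu^1,\dots,\nu^m$ of finite cost, one can compute a controller $\pi$ with $\min_l\tilde J(\pi,\nu^l)\ge\tilde V-\epsilon H$ in time $\mathrm{poly}(L)(2mH/\epsilon)^{O(m)}$.

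This is polynomial only for bounded $m$, whereas a net of $\mathcal F$ can be exponentially large. The next algorithm finds a bounded set of models that suffices. A *prior* is a finitely supported distribution over models.

> **Algorithm 2: RDO.** Input: accuracy $\epsilon$.
>
> 1. Set $k=\lfloor32B/\epsilon^2\rfloor+1$, $T=\lceil4/\epsilon\rceil2^k$ and $U=\lceil128\epsilon^{-2}\log T\rceil$. Let $\xi^1$ be the point mass at $\mu^0$.
> 2. For $t=1,\dots,T$:
>    - Obtain $\pi^t$ from Proposition 4.3, with accuracy $\epsilon/8$, for all models in the supports of $\xi^1,\dots,\xi^t$.
>    - Run Hedge over $\pi^1,\dots,\pi^t$ for $U$ rounds. In each round, apply Algorithm 1 to the current mixture $p$, with accuracy $\epsilon/8$ and confidence $1/(3TU)$. For its output $\nu$, record $(p,\tilde J(p,\nu))$ and give expert $i$ the gain $\tilde J(\pi^i,\nu)$.
>    - Let the prior $\xi^{t+1}$ be uniform on these $U$ outputs.
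> 3. Return the recorded pair with the largest value.

## 5 Complexity Analysis

### 5.1 A Dichotomy for $f$-Divergences

**Theorem 5.1.** Let $\epsilon\in(0,1)$. With probability at least $2/3$, RDO returns $(\hat\pi,\hat v)$ with $\min_\nu\tilde J(\hat\pi,\nu)\ge\tilde V-\epsilon H$ and $|\hat v-\tilde V|\le\epsilon H$. Its running time is
$$\mathrm{poly}(L)\cdot(2H)^{\exp(O(B/\epsilon^2))}.$$

The idea is that a long unsuccessful run produces many priors that the computed policies can tell apart. One draw of the factors would then carry more than $B$ nats about the prior, which the penalty forbids.

**Theorem 5.2.** Suppose Assumptions 3.1 and 3.2 hold.

(a) If $f$ is superlinear, coupled linear RRMDPs have an approximation scheme.

(b) If $f$ is not superlinear, they have none unless the randomized ETH fails. This holds even with $d=1$, $H=3$ and one action.

The same algorithm covers constrained problems.

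**Corollary 5.3.** Fix $\rho,\epsilon>0$. Suppose $\lambda=0$ and $\mathrm{KL}(\mu\|\mu^0)\le\rho$ throughout $\mathcal F$. Then an $\epsilon H$-optimal policy of this non-rectangular DRMDP can be found in randomized polynomial time.

### 5.2 A Sharp Threshold for the KL Divergence

**Theorem 5.4.** Let the divergence be KL.

(a) If $\lambda\ge\kappa H$, then $V^{\star,\lambda}=\min_{\mu\in\mathcal F}\max_\pi J(\pi,\mu)$, and a randomized Markov policy attains this value. The value and a Markov policy can be computed to error $\epsilon$ in deterministic time $\mathrm{poly}(L,\log(1/\epsilon))$.

(b) Fix a rational $\theta\in(0,\kappa)$, and consider instances with $\lambda=\theta H$, $d=1$ and two actions. Approximating $V^{\star,\lambda}$ within $L^{-15}$ is PSPACE-hard. Moreover, there is $c_\theta>0$ such that, for all large $H$, on some such instance every Markov policy is $c_\theta H$-suboptimal.

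**Remark 5.5.** The hardness comes from control. On the same instances, Proposition 4.2 evaluates any given controller to inverse-polynomial accuracy in randomized polynomial time. Consequently, finding a controller of that accuracy is also PSPACE-hard, under randomized reductions.

The threshold is a worst case over rewards. Part (a) also holds if $\lambda\ge\sqrt2\,\sigma$, where $\sigma^2$ bounds the variance of the return over Markov policies and feasible models. See (4) below.

| Result | Feasible set | Penalty | Complexity |
|---|---|---|---|
| Tang et al. (2025) | $d$-rectangular | TV, KL, $\chi^2$ | dynamic programming |
| Wiesemann et al. (2013) | polytope | none | evaluation is strongly NP-hard |
| Li et al. (2023) | convex | none | global evaluation, exponential in dimension |
| Theorem 5.2 | polytope | $f$, with $\lambda=\Omega(H)$ | scheme iff $f$ is superlinear (randomized ETH) |
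| Theorem 5.4(a) | polytope | KL, $\lambda\ge\kappa H$ | $\mathrm{poly}(L,\log(1/\epsilon))$ |
| Theorem 5.4(b) | polytope | KL, $\lambda=\theta H<\kappa H$ | PSPACE-hard at error $L^{-15}$ |

### 5.3 Visitation-Dependent Weights

**Proposition 5.6.** Fix a rational $\lambda>0$, and replace our penalty by that of Tang et al.,
$$\lambda\,\mathbb E^{\pi,\mu}\sum_{h,i}\phi_i(s_h,a_h)\,\mathrm{KL}(\mu_{h,i}\|\mu_{h,i}^0).$$
For some $\epsilon_\lambda>0$, approximating the value over a polytope within $\epsilon_\lambda$ is NP-hard. This holds even with one-hot features, one action and $H=3$.

Under these weights, the adversary can avoid paying for a perturbation by steering the process away from it.

## 6 Conclusion

Superlinear regularization makes robust planning approximable under arbitrary linear coupling, and KL regularization above $\kappa H$ makes it solvable to exponential accuracy. Three questions remain. The exponent in Theorem 5.1 is far too large for practice, and we do not know how far it can be lowered. The threshold is exactly the constant (1), but we have only bounded its numerical value; we conjecture that $\kappa=3/(2e)$. Finally, the sample complexity of learning these models from offline data is open.

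## A Proof of Proposition 3.3

**(a)** Draw all $X_j\sim\mu_j$ independently in advance. At step $h$, draw $i\sim\phi(s_h,a_h)$ and then $s_{h+1}\sim K_{h,i}(\cdot|s_h,a_h,X_{h,i})$. The variables $X_{h,i}$ are independent of the history up to $a_h$, so the trajectory has the correct law. Its conditional law given $X$ does not involve $\mu$. Take $R^\pi(X)=\mathbb E[\sum_hr_h\mid X]$.

**(b)** The Lipschitz bound follows by changing one factor at a time. Let $\mu$ be positive, and let $v$ satisfy $\sum_xv_j(x)=0$ for each $j$. Under $\mu$, the variables $Y_j=v_j(X_j)/\mu_j(X_j)$ are independent and centered. Also $G(\mu+tv)=\mathbb E_\mu[R\prod_j(1+tY_j)]$. At $t=0$, therefore,
$$\frac{d^2}{dt^2}G(\mu+tv)=2\,\mathbb E[RZ],\qquad\frac{d^2}{dt^2}\mathrm{KL}(\mu+tv\|\mu^0)=\sum_j\mathbb EY_j^2.\tag{3}$$
Since $\mathbb EZ=0$, we have $2|\mathbb E[RZ]|=2|\mathbb E[(R-b/2)Z]|\le b\,\mathbb E|Z|$. This proves convexity at positive models, and continuity extends it to $\mathcal P$. The tangent inequalities for the two convex functions give (2).

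**(c)** Orthogonality gives $\mathbb EZ^2\le\frac12(\sum_j\mathbb EY_j^2)^2$, so $\kappa\le1/\sqrt2$. By Cauchy–Schwarz it also gives
$$2|\mathbb E[RZ]|\le\sqrt{2\,\mathrm{Var}_\mu R}\;\sum_j\mathbb EY_j^2.\tag{4}$$
For the lower bound, take $n$ centered Bernoulli$(1/n)$ variables. Their total variance tends to $1$. Moreover, $2Z$ converges in law to $(N-1)^2-N$, where $N\sim\mathrm{Poisson}(1)$. This limit equals $-1$ for $N\in\{1,2\}$. Since $\mathbb E|Z|=\mathbb E(-2Z)_+$, Fatou's lemma gives $\kappa\ge\mathbb P(N\in\{1,2\})=3/(2e)$. ∎

## B Proofs of the Upper Bounds

We use two facts throughout.

*Positivity.* Every objective minimized in B.2 and B.6 contains a positive multiple of $\mathrm{KL}(\cdot\|\mu^0)$, and its minimizers are positive. Indeed, at a model with a zero entry, this term has derivative $-\infty$ in the direction of $\mu^0$. The other terms increase at most linearly in that direction.

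*Precision.* We describe the convex programs as solved exactly. Each is over a rational polytope and is strongly convex in the variable used afterwards. For the $\Omega$ of Proposition 4.1, we optimize jointly over $(\mu,\nu)$. Shrinking the polytope towards $\mu^0$ by a factor $1-2^{-\mathrm{poly}}$ increases no penalty and makes the objective $2^{\mathrm{poly}}$-Lipschitz. The ellipsoid method (Grötschel et al., 1988) then finds a feasible point within $2^{-\mathrm{poly}}$ of the minimizer, in both value and distance. An iterate of Algorithm 1 depends only on the last discrete sample. Rounding therefore changes the law of a trial by an amount that can be made negligible relative to its success probability.

### B.1 Proof of Proposition 4.1

The function $\Omega$ is convex, Lipschitz and nonnegative, and it vanishes at $\mu^0$. The first inequality holds because $V^\pi$ is $H$-Lipschitz.

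For the second, choose $M\ge2$ with $M/f(M)\le\theta\epsilon/8$. Assumption 3.2 and convexity give $C<\infty$ with $(t-1)^2\le Cf(t)$ on $[0,M]$. Take an integer $B\ge\max\{1,2C/(\theta\epsilon)\}$.

Let $\mu$ minimize $J(\pi,\cdot)$. Comparison with $\mu^0$ gives $D_f(\mu)\le1/\theta$. Put
$$\ell_j=\mu_j/\mu_j^0,\qquad m_j=\mathbb E_{\mu_j^0}(\ell_j-M)_+,\qquad\nu_j=(\min\{\ell_j,M\}+m_j)\,\mu_j^0.$$
Each $\nu_j$ is a distribution. Since $f(t)/t$ is nondecreasing for $t\ge1$, we have $(t-M)_+\le f(t)M/f(M)$. Hence $\|\mu-\nu\|_1\le2\sum_jm_j\le\epsilon/4$. Also,
$$\mathrm{KL}(\nu_j\|\mu_j^0)\le\chi^2(\nu_j\|\mu_j^0)\le\mathbb E_{\mu_j^0}(\min\{\ell_j,M\}-1)^2\le C\,D_f(\mu_j\|\mu_j^0).$$
It follows that
$$\tilde J(\pi,\nu)\le J(\pi,\mu)+2H\|\mu-\nu\|_1+\frac{HC}{B\theta}\le V^{\pi,\lambda}+\epsilon H.\qquad∎$$

### B.2 Proof of Proposition 4.2

The output satisfies $c(\nu)\le\tilde J(\pi,\nu)\le\tilde J(\pi,\mu^0)\le H$.

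For the rest of the proof, divide the objective by $H/B$. It becomes $G+\Omega+\mathrm{KL}(\cdot\|\mu^0)$, where $G(\nu)=\mathbb E_\nu R$ and $R\in[0,B]$. Fix a global minimizer $\mu^*$. Then $\mathrm{KL}(\mu^*\|\mu^0)\le B$. We first analyze an iteration whose samples come from $\mu^*$, and then pay for this by a change of measure.

**Step 1: stability of the update.** Let $\nu$ be the update computed from some $\hat\mu$. Let $e_j(\hat\mu)$ be the function $g_j(\mu^*)-g_j(\hat\mu)$, centered under $\mu_j^*$. Define
$$\Gamma=\langle g(\mu^*)-g(\hat\mu),\nu-\mu^*\rangle=\sum_j\mathbb E_{\nu_j}e_j(\hat\mu),\qquad\Lambda=\sum_j\log\mathbb E_{\mu_j^*}\exp(2e_j(\hat\mu)).$$
The first-order conditions for $\mu^*$ and $\nu$ are
$$\langle g(\mu^*)+\log(\mu^*/\mu^0),\nu-\mu^*\rangle+\Omega(\nu)-\Omega(\mu^*)\ge0,$$
$$\langle g(\hat\mu)+\log(\nu/\mu^0),\mu^*-\nu\rangle+\Omega(\mu^*)-\Omega(\nu)\ge0.$$
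Their sum gives $\mathrm{KL}(\nu\|\mu^*)+\mathrm{KL}(\mu^*\|\nu)\le\Gamma$. By Lemma D.1(a), $2\Gamma\le\mathrm{KL}(\nu\|\mu^*)+\Lambda$. Thus $0\le\Gamma\le\Lambda$.

By the optimality of $\nu$ in its program and by (2),
$$\tilde J(\pi,\nu)-\tilde J(\pi,\mu^*)\le G(\nu)-G(\mu^*)-\langle g(\hat\mu),\nu-\mu^*\rangle\le\Gamma+B\,\mathrm{KL}(\nu\|\mu^*).$$
We conclude that
$$\mathrm{KL}(\mu^*\|\nu)\le\Lambda,\qquad\tilde J(\pi,\nu)-\tilde J(\pi,\mu^*)\le2B\Lambda.\tag{5}$$

**Step 2: a variance bound independent of $n$.** Let $\tilde\mu_l$ be the empirical distribution of two independent draws from $\mu_l^*$, independently over $l$. The quantity $e_j(\tilde\mu)(x)$ is affine in each factor, so it has mean zero. Its absolute value is at most $2B$, and its variance $v_j(x)$ is at most $B^2$.

Let $R=\sum_SR_S$ be the decomposition of Lemma D.1(b) under $\mu^*$. Then
$$e_j(\tilde\mu)(x)=-\sum_{S\ni j,\ |S|\ge2}\int R_S(x,\cdot)\,d\tilde\mu_{S\setminus j}.$$
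Each integral averages $2^{|S|-1}$ terms. Take $x\sim\mu_j^*$ independently. Any two distinct terms are orthogonal, because some draw appears in exactly one of them. Hence
$$\sum_j\mathbb E_{\mu_j^*}v_j=\sum_{|S|\ge2}|S|\,2^{1-|S|}\,\mathbb ER_S^2\le\mathrm{Var}\,R\le B^2/4.\tag{6}$$

**Step 3: exponential moments.** Now let $\hat\mu$ use $2k$ draws from each $\mu_l^*$, where $k\ge4B^2$. We use the averaging device of Hoeffding (1963). Split the draws into pairs, with empirical distributions $\tilde\mu_l^{a}$ for $a\in\mathbb Z_k$. Since $e_j$ is affine in each factor,
$$e_j(\hat\mu)=\frac1{k^n}\sum_{z\in\mathbb Z_k^n}\ \frac1k\sum_{a\in\mathbb Z_k}e_j\big((\tilde\mu_l^{z_l+a})_l\big).$$
For each $z$, the $k$ inner terms are independent copies of $e_j(\tilde\mu)$. Apply Jensen's inequality over $z$, and then $e^u\le1+u+u^2$ for $|u|\le1$. This gives
$$\mathbb E\exp(2e_j(\hat\mu)(x))\le\big(1+4v_j(x)/k^2\big)^k\le1+8v_j(x)/k,$$
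where the last step uses $4v_j(x)/k\le1$. Concavity of the logarithm and (6) yield
$$\mathbb E\Lambda\le2B^2/k.\tag{7}$$

**Step 4: change of measure.** Let $\mathbb P$ be the law of all samples in one trial. Let $\mathbb Q$ be their law when every stage samples from $\mu^*$. By the chain rule, (5) and (7),
$$\mathrm{KL}(\mathbb Q\|\mathbb P)=\sum_{t=0}^T2k_t\,\mathbb E_{\mathbb Q}\mathrm{KL}(\mu^*\|\nu^t)\le2k_0B+\sum_{t=1}^T2k_t\frac{2B^2}{k_{t-1}}\le10B^3+8B^2T.$$
Under $\mathbb Q$, the expected final error is at most $4B^3/k_T\le\epsilon B/2$. So with $\mathbb Q$-probability at least $1/2$ it is at most $\epsilon B$, which is $\epsilon H$ in the original units. By Lemma D.1(c), a real trial succeeds with probability at least $\frac14e^{-20B^3-16B^2T}$. Repetition proves the claim. ∎

### B.3 Proof of Proposition 4.3

Let $\mathcal G\subset\Delta([m])$ be a grid with $\ell_1$-mesh $\epsilon/H$ and size $(2mH/\epsilon)^{O(m)}$. For $h=H,\dots,1$, create one node for each state $s$ and each $b\in\mathcal G$. Store the vector $\alpha\in[0,H]^m$ of its values in the $m$ models. Choose its action $a$ and its successors, with vectors $\alpha^{s'}$, to maximize
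$$r_h(s,a)+\sum_{s'}\langle b^{s'},\alpha^{s'}\rangle,\qquad b_l^{s'}=b_lP_h^{\nu^l}(s'|s,a).$$
For each $a$, this maximization separates over $s'$.

We claim the following. For every $b\in\mathbb R_+^m$ and every policy started at $(h,s)$ with value vector $w$, some node at $(h,s)$ satisfies
$$\langle b,\alpha\rangle\ge\langle b,w\rangle-(H-h+1)\,\epsilon\,\|b\|_1.$$
By scaling and linearity, we may assume that $\|b\|_1=1$ and that the first action is deterministic. If $b\in\mathcal G$, apply the induction hypothesis to each $b^{s'}$. Since $\sum_{s'}\|b^{s'}\|_1=1$, the loss is at most $(H-h)\epsilon$. Moving a general $b$ to the grid changes $\langle b,\alpha-w\rangle$ by at most $\epsilon$. This proves the claim.

At the initial state, every $b\in\Delta([m])$ therefore satisfies
$$\max_\alpha\sum_lb_l(\alpha_l+c(\nu^l))\ge\sup_\pi\sum_lb_l\tilde J(\pi,\nu^l)-\epsilon H\ge\tilde V-\epsilon H.$$
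By the minimax theorem for matrix games, some mixture of initial nodes has the required property. A linear program finds it. ∎

### B.4 Proof of Theorem 5.1

With probability at least $2/3$, all calls to Algorithm 1 succeed. Fix such a run. Each recorded value is then within $\epsilon H/8$ of $\min_\nu\tilde J(p,\nu)$, which is at most $\tilde V$. It suffices to show that some recorded value is at least $\tilde V-3\epsilon H/4$.

Suppose not. Extend $\tilde J$ and $c$ linearly to priors. The gains lie in $[0,2H]$, so by Lemma D.1(d) the average regret of Hedge is at most $\epsilon H/8$. Together with the planning guarantee, this gives, for $i,t\in[T]$,
$$\tilde J(\pi^i,\xi^t)\ge\tilde V-\tfrac18\epsilon H\quad(t\le i),\qquad\tilde J(\pi^i,\xi^t)\le\tilde V-\tfrac58\epsilon H\quad(t>i).\tag{8}$$
Every model used has $c(\nu)\le H$, and hence $\mathrm{KL}(\nu\|\mu^0)\le B$. By pigeonhole, there are $2^k$ indices $t$ whose costs $c(\xi^t)$ lie in an interval of length $\epsilon H/4$. Label them in increasing order by the binary strings of length $k$.

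Draw a uniform label $\sigma$, then a model $\nu$ from its prior, and then $X\sim\nu$. By convexity of KL, the mutual information satisfies
$$I(\sigma;X)\le\mathbb E\,\mathrm{KL}(\mathrm{Law}(X|\sigma)\|\mu^0)\le B.$$

Condition on any proper prefix of $\sigma$. Let $i$ be the largest index whose label continues this prefix with $0$. By (8) and the choice of the costs, the means of $R^{\pi^i}(X)$ given next bit $0$ and given next bit $1$ differ by at least $\epsilon H/4$. So the two conditional laws of $X$ are at total variation distance at least $\epsilon/4$. Each is at distance at least $\epsilon/8$ from their average.

By Pinsker's inequality, the next bit has conditional mutual information at least $\epsilon^2/32$ with $X$. The chain rule gives $I(\sigma;X)\ge k\epsilon^2/32>B$, a contradiction.

At most $1+TU=\exp(O(B/\epsilon^2))$ models are used. The running time follows from Propositions 4.2 and 4.3. ∎

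### B.5 Proofs of Theorem 5.2(a) and Corollary 5.3

For the theorem, apply Proposition 4.1 and Theorem 5.1, each with accuracy $\epsilon/2$.

For the corollary, let $\Omega$ be $0$ on $\mathcal F$ and $\infty$ elsewhere, and take $B=\max\{1,2\rho/\epsilon\}$. The added penalty is at most $\epsilon H/2$ on $\mathcal F$. Apply Theorem 5.1 with accuracy $\epsilon/2$. ∎

### B.6 Proof of Theorem 5.4(a)

By Proposition 3.3, $J(\pi,\cdot)$ is convex on $\mathcal F$ for every Markov policy $\pi$. This is our only use of the condition $\lambda\ge\kappa H$.

Let $E^\pi(\mu)\in[0,H\log|\mathcal A|]$ be the expected sum of the entropies of $\pi_h(\cdot|s_h)$. For $\eta\in(0,1)$, set
$$J_\eta(\pi,\mu)=J(\pi,\mu)+\eta E^\pi(\mu)+\eta(1+H\log|\mathcal A|)\,\mathrm{KL}(\mu\|\mu^0).$$
Then $0\le J_\eta-J\le\eta\,\mathrm{poly}(L)$. Proposition 3.3 also applies to $E^\pi$, so $J_\eta(\pi,\cdot)-\eta\,\mathrm{KL}(\cdot\|\mu^0)$ is convex. Therefore $\Psi(\mu)=\max_{\pi\text{ Markov}}J_\eta(\pi,\mu)$ is $\eta$-strongly convex on $\mathcal F$ in the Euclidean norm.

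This maximum is computed by the soft Bellman recursion
$$Q_h=r_h+P_h^\mu W_{h+1},\qquad W_h(s)=\eta\log\sum_ae^{Q_h(s,a)/\eta},\qquad W_{H+1}=0.$$
It is attained by $\pi_h^\mu(a|s)\propto e^{Q_h(s,a)/\eta}$. In particular, $\Psi$ is smooth at positive models.

Let $\mu^*$ minimize $\Psi$ on $\mathcal F$, and put $\pi^*=\pi^{\mu^*}$. The function $\Psi-J_\eta(\pi^*,\cdot)$ is nonnegative on $\mathcal P$ and vanishes at the positive model $\mu^*$. So the two functions have the same directional derivatives there. Thus $\mu^*$ satisfies the first-order condition for the convex function $J_\eta(\pi^*,\cdot)$ on $\mathcal F$, and minimizes it. Markov policies are optimal in any fixed model, so
$$V^{\pi^*,\lambda}+\eta\,\mathrm{poly}(L)\ge\Psi(\mu^*)\ge\min_{\mu\in\mathcal F}\max_\pi J(\pi,\mu)\ge V^{\star,\lambda}.$$
Let $\eta\to0$. Markov policies form a compact set on which $V^{\pi,\lambda}$ is continuous. This proves both duality and attainment.

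For the algorithm, take $\eta=\epsilon/\mathrm{poly}(L)$. A point $\mu$ that minimizes $\Psi$ within $\zeta$ lies within $\sqrt{2\zeta/\eta}$ of $\mu^*$. The map $\mu\mapsto\pi^\mu$ is $(\mathrm{poly}(L)/\eta)$-Lipschitz. Changing each action distribution by at most $u$ in $\ell_1$ changes every value by at most $H^2u$. Hence $\zeta=\mathrm{poly}(\epsilon/L)$ suffices, and we output $\pi^\mu$ and $\Psi(\mu)$. ∎

## C Proofs of the Lower Bounds

Let $\iota(b)$ be the KL divergence of a $\pm1$ variable with mean $b$ from a fair one. Then $\iota'=\operatorname{artanh}$, $b^2/2\le\iota(b)\le b^2$, and $\iota(b)=b^2/2+O(b^4)$.

### C.1 Proof of Theorem 5.2(b)

Since $f$ is not superlinear, there is $C$ with $f(t)\le Ct$ for $t\ge1$. Take a free game with value $w$, as in Lemma D.2.

Step $j\in\{1,2\}$ draws a question-answer pair for player $j$ and stores it in the state. Step 3 pays one minus the payoff of the game. The nominal factors are uniform. The feasible factors are $\zeta\mu_j^0+(1-\zeta)\nu_j$, where $\nu_j$ has a uniform question marginal.

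The distributions $\nu_j$ are exactly the randomized strategies of the players. So the smallest feasible expected reward is within $2\zeta$ of $1-w$. All likelihood ratios are at least $\zeta$, so the penalty is at most $2\lambda(f(\zeta)+C)$.

Choose $\zeta=\epsilon_0/16$, and then a constant $\lambda$ that makes this penalty at most $\epsilon_0/8$. Then $|V^{\star,\lambda}-(1-w)|\le\epsilon_0/4$. An approximation scheme would decide 3SAT in randomized subexponential time. ∎

### C.2 Construction of Hard Instances for Theorem 5.4(b)

Fix a rational $\lambda\in(\theta,\kappa)$. We build an instance with $H_0$ steps, regularizer $\lambda$, and a terminal payoff $R\in[0,1]$.

This suffices. Append steps with trivial factors until $H-H_0\ge\theta H/\lambda$, and spread the reward $R\theta H/\lambda$ evenly over them. With regularizer $\theta H$, every objective value is multiplied by $\theta H/\lambda$.

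Constants below depend only on $\theta$. The first ingredient uses the failure of convexity to make the adversary indifferent along a curve, while charging it for averaging points of that curve.

**Lemma C.1.** There exist constants $\eta\in(0,1/6]$, $c_0,c_1>0$ and $\Phi_0$, a fixed family of factors with positive nominal model $\omega^0$, a payoff in $[0,1-3\eta]$, and a curve $\omega(t)$ of positive models near $t=0$, with the following property. Let $\Phi$ be the expected payoff plus $\lambda\,\mathrm{KL}(\cdot\|\omega^0)$. For small $t_0$ and $|t|\le t_0$,
$$\Phi(\omega(t))=\Phi_0+O(t_0^3).\tag{9}$$
For every random $t\in[-t_0,t_0]$ and every $p\in[0,1]$,
$$\Phi\big((1-p)\,\mathbb E\omega(t)+p\,\omega^0\big)\ge\Phi_0+c_0\mathrm{Var}(t)+c_1p-O(t_0^3).\tag{10}$$
Averages of models are taken factor by factor.

*Proof.* Choose a positive rational $\eta\le(1-\lambda/\kappa)/6$, and put $\bar b=-\tanh(\eta/(2\lambda))$. Choose a rational $a>\lambda/\kappa$ so close to $\lambda/\kappa$ that
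$$a\le\min\{\lambda/\kappa+\eta,\ 2\lambda\},\qquad(a\kappa-\lambda)e^4\le\eta|\bar b|/4.$$
This is possible because $\kappa>1/2$. By (1), there are variables $Y_j$ with
$$2c_0:=a\,\mathbb E|Z|-\lambda\sum_j\mathbb EY_j^2>0.$$
By continuity, their laws $\bar\nu_j$ may be taken to have rational values and probabilities.

*The concave part.* Let $G(\nu)=a\,\mathbb P_\nu(Z<0)$, with gradient $g$ at $\bar\nu$. Take the nominal factors $\nu_j^0\propto\bar\nu_je^{g_j/\lambda}$, and put $F=G+\lambda\,\mathrm{KL}(\cdot\|\nu^0)$. Then
$$F(\nu)-F(\bar\nu)=G(\nu)-G(\bar\nu)-\langle g,\nu-\bar\nu\rangle+\lambda\,\mathrm{KL}(\nu\|\bar\nu).\tag{11}$$
Let $\nu_j(t)(y)=\bar\nu_j(y)(1+ty)$. By (3) and (11),
$$F(\nu(t))=F(\bar\nu)-c_0t^2+O(|t|^3).$$
Since $g_j/\lambda\in[0,2]$, the bound $\mathrm{KL}\le\chi^2$ and Lemma D.1(b) give
$$\mathrm{KL}(\nu^0\|\bar\nu)\le e^4\sum_j\mathrm{Var}(g_j/\lambda)\le e^4\,\mathrm{Var}(a\mathbf 1\{Z<0\}/\lambda)\le e^4.$$
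By (2), (11) and convexity of KL,
$$F((1-p)\bar\nu+p\nu^0)\ge F(\bar\nu)-p\,\eta|\bar b|/4.$$

*The balancing part.* Add a sign $z$ that is nominally fair and has payoff $\eta(1+z)$. At mean $b$ it contributes the convex function $\psi(b)=\eta(1+b)+\lambda\iota(b)$, and $\psi'(\bar b)=\eta/2$. The total payoff is at most $a+2\eta\le1-3\eta$. Set
$$\omega^0=(\nu^0,0),\qquad\omega(t)=\big(\nu(t),\ \bar b+2c_0t^2/\eta\big),\qquad\Phi_0=\Phi(\omega(0)).$$
Taylor expansion gives
$$\Phi(\mathbb E\omega(t))=\Phi_0-c_0(\mathbb Et)^2+c_0\mathbb Et^2+O(t_0^3).$$
This proves (9), and it proves (10) for $p=0$.

For general $p$, consider $\Phi((1-p)\omega+p\omega^0)-\Phi(\omega)$. At $\omega=\omega(0)$, it is at least $p\eta|\bar b|/2-p\eta|\bar b|/4$. The function $\Phi$ is smooth near the segment from $\omega(0)$ to $\omega^0$. Replacing $\omega(0)$ by $\mathbb E\omega(t)$ therefore changes the derivative in $p$ by $O(t_0)$. So (10) holds with $c_1=\eta|\bar b|/8$. ∎

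**The instance.** A *re-reading verifier* is an explicitly given finite-state machine with a fixed schedule. Each step receives a bit from a prover, tosses a public coin $x_i\in\{\pm1\}$, or re-reads a specified earlier coin. Suppose there are $N\ge1$ re-reads, and the $j$-th concerns coin $x_{i(j)}$.

The MDP simulates the verifier, with one factor per step.

- A prover bit is the agent's action. The factor at this step is trivial.
- A coin is a nominally fair factor.
- At the $j$-th re-read, the agent reports a sign $u_j$, which the verifier uses in place of $x_{i(j)}$. The factor at this step is a nominally fair sign $y_j$, drawn after the report.
- After the simulation, the factors of Lemma C.1 are drawn. Actions have no effect in this phase.

The state holds the verifier's configuration, the running sum of $u_jy_j$, the latest draw, and the draws of the last phase. It takes polynomially many values, and the history reveals all coins.

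For a small $\tau>0$, put
$$t_0=2N\tau,\qquad\delta^2=c_0\tau^2/4,\qquad\beta=\eta\delta^2/N^2.$$
The terminal payoff is the payoff of Lemma C.1 plus
$$\eta\Big(1+\frac1N\sum_ju_jy_j\Big)+\beta\,\mathbf 1\{\text{accept}\}.$$

Enumerate the pairs $(j,\sigma)\in[N]\times\{\pm1\}$ by $\ell\in[2N]$. In the model $\mu^\ell$, both $x_{i(j)}$ and $y_j$ have mean $\sigma\delta$. All other signs of the simulation are fair, and the last phase uses $\omega(\tau\ell)$. Let $\mathcal F$ be the convex hull of the nominal model and these $2N$ models.

The state cannot store the coins. The shared bias of $x_{i(j)}$ and $y_j$ will instead reward the agent for remembering them and reporting them truthfully.

### C.3 Proof of Theorem 5.4(b)

Put $q_0=\lambda+\eta/N\le1$ and $\Phi_1=\Phi_0+\eta+\delta^2q_0$. Let $\mathbb P_0$ denote the nominal law.

**Step 1: truthful policies.** Suppose some prover is accepted for all coin outcomes. Let $\pi$ follow this prover and report all coins truthfully. We show that
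$$V^{\pi,\lambda}\ge\Phi_1+\beta-O(t_0^3).\tag{12}$$

Write a feasible model as $p\mu^0+(1-p)\sum_\ell w_\ell\mu^\ell$, with $w\in\Delta([2N])$. Let $\delta m^\ell$ be the mean vector of $(x,y)$ under $\mu^\ell$, and put $m=\sum_\ell w_\ell m^\ell$. Define the quadratic form
$$Q(m)=\frac\lambda2\|m\|_2^2+\frac\eta N\sum_jm_{x_{i(j)}}m_{y_j}.$$
By independence and $\iota(b)\ge b^2/2$, the simulation contributes at least $\eta+\beta+(1-p)^2\delta^2Q(m)$ to $J$.

We have $Q(m^\ell)=q_0$. The symmetric bilinear form of $Q$ has absolute value at most $q_0$ on each pair $(m^\ell,m^{\ell'})$. With $D=1-\sum_\ell w_\ell^2$, it follows that $q_0-2D\le Q(m)\le1$. Hence
$$(1-p)^2Q(m)\ge q_0-2D-2p.$$
For $\ell\sim w$, we have $\mathrm{Var}(\tau\ell)\ge\tau^2D/2$. By (10), the last phase contributes at least $\Phi_0+2\delta^2D+c_1p-O(t_0^3)$. Adding the two contributions proves (12) once $2\delta^2\le c_1$.

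**Step 2: arbitrary policies.** For any $\pi$, put $\epsilon_j=\mathbb P_0(u_j\ne x_{i(j)})$. We show that
$$V^{\pi,\lambda}\le\Phi_1+\beta\Big(\mathbb P_0(\text{accept})+\delta-2\sum_j\epsilon_j\Big)+O(t_0^3).\tag{13}$$

Bound the minimum over $\mathcal F$ by the average over the $2N$ models $\mu^\ell$. In each of them:

- the last phase contributes $\Phi_0+O(t_0^3)$, by (9);
- the two biased signs cost $\lambda\delta^2+O(\delta^4)$;
- the acceptance probability is within $\delta$ of $\mathbb P_0(\text{accept})$.

Each $y_{j'}$ is drawn independently after $u_{j'}$. In the model $(j,\sigma)$, the terms with $j'\ne j$ therefore have mean zero, and
$$\mathbb E[u_jy_j]=\sigma\delta\,\mathbb E_0[(1+\sigma\delta x_{i(j)})u_j].$$
The average over $\sigma$ is $\delta^2(1-2\epsilon_j)$. Averaging over $j$ and multiplying by $\eta/N$ gives $\eta\delta^2/N-2\beta\sum_j\epsilon_j$. This proves (13).

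**Step 3: PSPACE-hardness.** Take the verifier of Lemma D.3 for a quantified Boolean formula. Pad it with ignored re-reads, so that $N$ is large and at least the size of the formula. Set $\tau=N^{-6}$. Then $\beta=\Theta(N^{-14})$ and $t_0^3=O(N^{-15})$.

If the formula is true, (12) applies. If it is false, consider the prover who simulates $\pi$, draws the $y_j$ privately, and behaves arbitrarily after the first false report. Whenever all reports are truthful, the simulated run coincides with the real one. Soundness therefore gives $\mathbb P_0(\text{accept})\le1/3+\sum_j\epsilon_j$. By (13),
$$V^{\star,\lambda}\le\Phi_1+\beta(1/3+\delta)+O(N^{-15}).$$
The two cases differ by $\Theta(N^{-14})$, and $N\le L$.

Finally, all parameters, including $\Phi_1$, are computable to inverse-polynomial precision in polynomial time. All factor probabilities are bounded below by a positive constant, so $J$ is $\mathrm{poly}(N)$-Lipschitz in the parameters. Rounding them to rationals therefore preserves the gap.

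**Step 4: memory is necessary.** Take a verifier with one configuration. It tosses a coin, ignores one prover bit, re-reads the coin, and accepts. At the re-read, the state is independent of the coin, so every Markov policy has $\epsilon_1=1/2$.

By (13), its value is at most $\Phi_1+O(\tau^3)$. By (12), the optimum is at least $\Phi_1+\beta-O(\tau^3)$, where $\beta=\Theta(\tau^2)$. A small constant $\tau$ gives a constant gap. The scaling in C.2 turns it into $c_\theta H$. ∎

### C.4 Proof of Proposition 5.6

For some constant $\epsilon_1>0$, it is NP-hard to approximate the independence number of an $N$-vertex graph within $\epsilon_1N$ (Arora et al., 1998). Parametrize the feasible kernels by $t\in[0,1]^N$, subject to $t_u+t_v\le1$ on every edge. The nominal kernel is $t=0$. Let $\bar t$ be the mean of the $t_v$, and let $\alpha,\beta,p$ be small rational constants.

- The initial state moves to $o$ with probability $1-\alpha$, and to each vertex $v$ with probability $\alpha/N$.
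- From $o$, a state with reward $1$ is reached with probability $(1-\beta\bar t)/2$.
- From $v$, a state $v'$ is reached with probability $(1-t_v)/2$.
- From $v'$, a marked state is reached with probability $p+t_v/2$.

All remaining mass goes to a sink, and there are no other rewards. Put
$$\psi(t)=\iota(t)+\frac{1-t}2\,\mathrm{KL}\big(\mathrm{Ber}(p+t/2)\,\|\,\mathrm{Ber}(p)\big),\qquad k=\frac{2\alpha\lambda}{\beta(1-\alpha)}.$$
The weighted objective $J(t)$ satisfies
$$\frac1\beta\Big(1-\frac{2J(t)}{1-\alpha}\Big)=\frac1N\sum_v\big(t_v-k\psi(t_v)\big)-\frac{2\lambda}\beta\,\iota(\beta\bar t).\tag{14}$$

Fix a small $\zeta>0$. Choose $\beta$ with $2\lambda\beta\le\zeta$, and then $\alpha$ with $k\le\zeta$. Then choose $p$ so small that $k\psi\ge1$ on $[\zeta,1/2]$.

Since $\psi(0)=0$ and $\psi(1)=\log2$, the indicator of an independent set $I$ makes (14) at least $|I|/N-2\zeta$. Conversely, $t_v-k\psi(t_v)\le\zeta+\mathbf 1\{t_v>1/2\}$, and the set $\{v:t_v>1/2\}$ is independent. So the maximum of (14) is within $2\zeta$ of the independence number divided by $N$. Taking $\zeta\le\epsilon_1/4$ completes the reduction. ∎

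## D Auxiliary Lemmas

**Lemma D.1** (standard facts).

(a) *Donsker–Varadhan inequality.* $\mathbb E_\nu u\le\mathrm{KL}(\nu\|\mu)+\log\mathbb E_\mu e^u$.

(b) *Hoeffding decomposition.* Under a product measure, $R=\sum_{S\subseteq[n]}R_S$, where $R_S$ depends only on the coordinates in $S$ and integrates to zero in each of them. In particular,
$$\sum_j\mathrm{Var}(\mathbb E[R|X_j])\le\sum_{S\ne\emptyset}\mathbb ER_S^2=\mathrm{Var}\,R.$$

(c) *Change of measure.* If $\mathbb Q(E)\ge1/2$, then $\mathbb P(E)\ge\frac14e^{-2\mathrm{KL}(\mathbb Q\|\mathbb P)}$. This follows from $\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\mathbb Q(E)\log(1/\mathbb P(E))-\log2$.

(d) *Hedge* (Cesa-Bianchi & Lugosi, 2006). With at most $T$ experts and gains in $[0,b]$, the average regret after $U$ rounds is at most $b\sqrt{\log T/(2U)}$.

**Lemma D.2** (Aaronson et al., 2014). In a *free game*, two cooperating players receive independent uniform questions and answer without communicating. They receive a payoff in $[0,1]$ given by an explicit table. There is a constant $\epsilon_0>0$ and a deterministic reduction that maps a 3SAT instance of size $m$ to a free game in time $2^{m^{1/2+o(1)}}$. The game has value $1$ if the instance is satisfiable, and at most $1-\epsilon_0$ otherwise.

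**Lemma D.3** (Shamir, 1992; Shen, 1992). From a quantified Boolean formula one can construct a re-reading verifier in polynomial time, with the following properties. If the formula is true, some prover is accepted for all coin outcomes. If it is false, every prover is accepted with probability at most $1/3$.

*Derivation from Shen's protocol.* Take the matrix in 3CNF. Replace the occurrences of each variable by innermost existential copies, linked to the original by a cycle of implications. Each variable now occurs at most three times, so every polynomial sent in the protocol has degree at most three.

Use a field of characteristic two whose size is polynomial and at least nine times the number of rounds. The protocol has perfect completeness and soundness error at most $1/3$.

Each round uses the current claim, one message, one fresh challenge and at most one earlier challenge. The final test multiplies the clause polynomials one at a time, each involving at most three earlier challenges. All these accesses occur at times fixed in advance. By re-reading challenges, the verifier needs to store only $O(1)$ field elements, so it has polynomially many configurations. ∎
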